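\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[T1]{fontenc}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\setenumerate[0]{label=(\alph*)}
\newcommand{\eps}{\varepsilon}
\newcommand{\VR}{\mathbf R}
\newcommand{\Cj}{\mathcal J}
\newcommand{\Cl}{\mathcal L}
\newcommand{\Cr}{\mathcal R}
\newcommand{\Ct}{\mathcal T}
\newcommand{\Csf}{\mathsf C}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cof}{Cof}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\capa}{cap}

\title{Topological derivative for thin shells:\\ Gaussian curvature and the cost of a hole}
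\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the increase in compliance caused by a hole of size $\eps$ in a Koiter shell with thickness of order $h$, as $\eps$ and $h$ tend to zero together. The shell carries its load by membrane stresses. At a curved and stressed point, the topological derivative computed in the tangent plane is correct if and only if $\eps\ll h^{1/2}$. Larger holes cost much more than their area, at a rate set by the Gaussian curvature $K$: the increase has order $\eps^6/h^2$ if $K>0$, order $\eps^4/h$ if $K<0$, and order $\eps^5/h^{3/2}$ or $\eps^3/h^{1/2}$ if $K=0$. We prove these laws, with exact leading coefficients, for general surfaces and hole shapes. The shape enters through a logarithmic capacity if $K>0$, and only through its widths across the asymptotic directions if $K\le0$. As a consequence we find the best hole of given area at elliptic and at hyperbolic points.
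\end{abstract}

\section{Introduction}

A topological derivative records, to leading order, how a cost functional responds to the creation of a small hole or inclusion. It goes back to the bubble method of structural optimisation \cite{EKS} and was put on a mathematical footing in \cite{SZ,GGM}; see also the monograph \cite{NS}.

Gangl and Sturm \cite{GS} carried this notion to curved surfaces, with inclusions defined through the exponential map. For a scalar transmission problem they obtained the Euclidean formula, written in the tangent plane, with no curvature term. They also pointed out that the topological derivatives used for shell structures in \cite{KY} had been derived heuristically. Spherical shells of fixed thickness were considered in \cite{LS}. A shell, however, has a small parameter of its own, and a hole that is small compared with the structure may be large compared with the thickness. This raises two questions. For which holes may the shell be replaced by its tangent plane? What is the sensitivity when it may not?

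The mechanics literature contains answers for particular geometries. Lur'e \cite{Lu} identified the parameter $\eps^2/h$. Large values of it were studied, by special functions and formal asymptotics, for circular holes in cylinders \cite{VD} and spheres \cite{Re} and for circumferential cracks in pipes \cite{Sa}. For cracks in shallow shells see also \cite{Fo,BKG}. Two mechanisms which we use are known from such work: inextensional bending around an opening, and layers along asymptotic lines \cite{Go,SMB}. The sign of the Gaussian curvature is also known to govern Korn's constant \cite{Ha}. To our knowledge, no theorem has been available that gives the cost of a hole in the joint limit for a general surface or a general hole shape.

Let $M\subset\VR^3$ be a smooth compact oriented surface without boundary, with metric $g$, second fundamental form $b$ and Gaussian curvature $K$. Let $X$ be the space of displacements $u$ with tangential components $u_\alpha$ in $H^1$ and normal component $u_3$ in $H^2$. The linearised changes of $g/2$ and of $b$ are \cite{Ci}
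\begin{align}
\gamma_{\alpha\beta}(u)&=\tfrac12(u_{\alpha|\beta}+u_{\beta|\alpha})-b_{\alpha\beta}u_3,\label{eq:gamma}\\
\rho_{\alpha\beta}(u)&=u_{3|\alpha\beta}-b_\alpha^\delta b_{\delta\beta}u_3+b_\alpha^\delta u_{\delta|\beta}+b_\beta^\delta u_{\delta|\alpha}+b^\delta_{\beta|\alpha}u_\delta ,\label{eq:rho}
\end{align}
where a bar denotes covariant differentiation. Both vanish on infinitesimal rigid motions. We take Young's modulus $1$ and Poisson's ratio $\nu\in(-1,1/2]$, so that the elasticity tensor is
\[
\Csf e=\lambda^{-2}\big((1-\nu)e+\nu(\tr e)g\big),\qquad \Csf^{-1}\tau=(1+\nu)\tau-\nu(\tr\tau)g,\qquad\lambda:=\sqrt{1-\nu^2}.
\]
In Koiter's model, a shell of thickness $\sqrt{12}\,h$ occupying $\Omega\subset M$ has, per unit thickness and under the load $f\in X'$, the compliance
\begin{equation}\label{eq:J}
\Cj_h(\Omega)=\sup_{u\in X}\Big\{2f(u)-\int_\Omega \Csf\gamma(u):\gamma(u)+h^2\,\Csf\rho(u):\rho(u)\Big\}.
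\end{equation}
For a hole $\omega_\eps$ of size $\eps$ at a point $q\in M$, our aim is the leading term of
\begin{equation}
\Delta\Cj:=\Cj_h(M\setminus\overline{\omega_\eps})-\Cj_h(M).
\end{equation}
We show that $\Delta\Cj$ has order $\eps^2$ as long as $\eps^2/h$ is bounded, and that the coefficient depends on $b(q)$ unless $\eps^2/h\to0$. For $h^{1/2}\ll\eps\ll h^{1/3}$, up to a logarithm, we obtain a different law for each sign of $K$. (The range is shorter at parabolic points of non-developable surfaces.) For an inclusion of a second material, which is the setting of \cite{GS}, curvature has another effect: the topological derivative loses all dependence on the shape of the inclusion.

\paragraph*{Structure of the paper}
Section~\ref{sec:prelim} describes the perturbation and provides a uniform Korn inequality and a family of exactly equilibrated stresses. Section~\ref{sec:main} states and proves the main theorems. Section~\ref{sec:ex} gives examples and determines optimal hole shapes.

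\subsection*{Notation and definitions}
For a symmetric tensor $e$ we set $\Cof e=(\tr e)g-e$, so that $\Cof e:e'=\Cof e':e$. We write $E_hu=(\gamma(u),h\rho(u))$. For a pair of strains $(e,\kappa)$ and a pair of stresses $(\tau,m)$ we put $(\tau,m)\cdot(e,\kappa)=\tau:e+m:\kappa$ and
\[
\|(e,\kappa)\|_D^2=\int_D\Csf e:e+\Csf\kappa:\kappa,\qquad\|(\tau,m)\|_{D,*}^2=\int_D\Csf^{-1}\tau:\tau+\Csf^{-1}m:m .
\]
The same notation is used in the plane, with $g$ the identity. The Fourier transform is unitary, and $[\varphi]_r^2=\int|\eta|^{2r}|\hat\varphi(\eta)|^2d\eta$ for functions on $\VR$. Constants $C$ do not depend on $\eps$ or $h$.

\section{Preliminaries for thin shells}\label{sec:prelim}

\subsection{Singular perturbation}

Fix $q\in M$ and an orthonormal basis $V$ of $T_qM$, by which tensors at $q$ become matrices. Put $b_0=b(q)$. We perturb the surface as in \cite{GS}.

\begin{definition}
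Let $\omega\subset\VR^2$ be a bounded, simply connected Lipschitz domain containing $0$. We set
\[
\omega_\eps=\exp_q(\eps V\omega),\qquad M_\eps=M\setminus\overline{\omega_\eps},\qquad\mu=\eps^2/h .
\]
All limits are taken along sequences with $\eps\to0$ and $h/\eps\to0$.
\end{definition}

The following hypothesis is in force throughout. It says that the load is carried by a membrane state, and it involves neither $\eps$ nor $h$.

\begin{assumption}\label{ass}
There is $u_0\in X$ such that $\sigma_0=\Csf\gamma(u_0)$ satisfies $f(u)=\int_M\sigma_0:\gamma(u)$ for all $u\in X$. In a neighbourhood of $q$, the load vanishes and $\sigma_0$ is Lipschitz continuous.
\end{assumption}

We write $\sigma=\sigma_0(q)$. Testing with normal displacements supported near $q$ gives
\begin{equation}\label{eq:sb}
\sigma:b_0=0 .
\end{equation}

\begin{remark}
If $M$ is analytic near $q$ and $b_0\ne0$, every $\sigma$ satisfying \eqref{eq:sb} occurs for a smooth load. Indeed, the equations $\Div\sigma_0=0$, $\sigma_0:b=0$ reduce to a first order $2\times2$ system whose characteristics are the asymptotic lines. So does $\gamma(u_0)=\Csf^{-1}\sigma_0$ after elimination of $u_3$. Solve both near $q$ by the Cauchy--Kovalevskaya theorem, cut off $u_0$, and define $f$ from $u_0$.
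\end{remark}

We use charts $\Phi$ with $\Phi(0)=q$ and $\partial\Phi(0)=V$, together with a smooth function $\beta>0$ with $\beta(0)=1$ and a number $\iota\in\{0,1\}$, such that the components of $b$ satisfy
\[
b(x)/\beta(x)=b_0+O(\iota|x|).
\]
The \emph{normal chart} $\Phi=\exp_q\circ V$ has this property with $\beta=1$, $\iota=1$. We can achieve $\iota=0$ in three cases. If $K(q)>0$, take isothermal coordinates for the definite form $b$. If $K(q)<0$, take asymptotic coordinates. If $b_0\neq0$ and $K\equiv0$ near $q$, take coordinates with $\partial_1$ in the kernel of $b$. A linear change of variables then gives $\partial\Phi(0)=V$. We call this the \emph{adapted chart}. In all other cases the adapted chart is the normal one.

Put $T_\eps(y)=\Phi(\eps y)$. In the normal chart $T_\eps^{-1}(\omega_\eps)=\omega$. In any chart, for small $\eps$, this set contains a given compact subset of $\omega$ and lies in a given neighbourhood of $\overline\omega$.

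Fix a smooth cut-off function $\chi$, compactly supported in the chart and equal to $1$ near $0$. For $z=(v,w)\in H^1_{\rm loc}(\VR^2)^2\times H^2_{\rm loc}(\VR^2)$ we define $u=\Cl z\in X$ by
\[
u_\alpha\circ T_\eps=\eps\chi v_\alpha,\qquad u_3\circ T_\eps=\mu\chi w/\beta,
\]
with $\chi$ and $\beta$ evaluated at $\eps y$. For a symmetric matrix $B$ we further set
\[
E^Bz=(\sym\nabla v-wB,\ \nabla^2w),\qquad e(z)=\sym\nabla v-\mu wb_0 .
\]

\begin{lemma}\label{lem:lift}
The covariant components of the strains of $\Cl z$ satisfy
\begin{align*}
\gamma(\Cl z)\circ T_\eps&=\chi\,e(z)+O(r_1),& r_1&=\eps|v|+\iota\eps\mu|y||w|,\\
h\rho(\Cl z)\circ T_\eps&=\chi\beta^{-1}\nabla^2w+O(r_2),& r_2&=h|\nabla v|+h\eps|v|+\eps|\nabla w|+\eps^2|w| .
\end{align*}
\end{lemma}
\begin{proof}
Insert $\Cl z$ in \eqref{eq:gamma}--\eqref{eq:rho} and use $h\mu=\eps^2$. The Christoffel symbols, $b$, $\chi$, $1/\beta$ and their derivatives are bounded on the support of $\chi$.
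\end{proof}

\subsection{Auxiliary results}

\begin{lemma}\label{lem:korn}
Let $\mu\to\mu_0<\infty$ and use the normal chart. For every $u\in X$ there is $\tilde u\in X$, which on $M_\eps$ differs from $u$ by a rigid motion, such that $\tilde z=(\tilde u_\alpha\circ T_\eps/\eps,\ \tilde u_3\circ T_\eps/\mu)$ satisfies
\[
\|\tilde z\|_{H^1\times H^2(B_R)}\le C_R\,\eps^{-1}\|E_hu\|_{M_\eps}
\]
on every disc $B_R$, once $\eps$ is small enough depending on $R$.
\end{lemma}
\begin{proof}
Choose $R_0$ with $\overline\omega\subset B_{R_0}$. For $R\ge R_0$ the set $D_R=B_R\setminus\overline\omega$ is a connected Lipschitz domain. Let $B=\mu_0b_0$. The kernel of $E^B$ on $D_R$ is a six-dimensional space of polynomials: $w$ is affine, and it determines $v$ up to a plane rigid motion. Let $Z_R$ consist of the fields in $H^1\times H^2(D_R)$ that are orthogonal to this kernel in $L_2(D_{R_0})$. Korn's second inequality and Rellich's theorem give $\|z\|_{H^1\times H^2(D_R)}\le C_R\|E^Bz\|_{D_R}$ on $Z_R$.

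By Lemma~\ref{lem:lift}, the operators $z\mapsto E_h(\Cl z)\circ T_\eps$ converge to $E^B$ in operator norm on $D_R$, so they satisfy the same inequality for small $\eps$. They annihilate the six-dimensional space of rescaled rigid motions. This space therefore meets $Z_{R_0}$ only in $0$ and is a complement of it. Subtract from $u$ the rigid motion that brings the rescaled field into $Z_{R_0}$, hence into every $Z_R$. Then replace the values in $\omega$ by a Sobolev extension from $D_{R_0}$.
\end{proof}

A stress pair $(\tau,m)$ is \emph{in equilibrium in $\omega_\eps$} if $\int_{\omega_\eps}(\tau,m)\cdot E_hu=0$ for all $u\in X$ vanishing on $M_\eps$. For such a pair, $\int_{\omega_\eps}(\tau,m)\cdot E_hu$ is unchanged when $u$ is replaced by $\tilde u$. By Assumption~\ref{ass}, $(\sigma_0,0)$ is an example.

\begin{corollary}\label{cor:hole}
If $\mu\ge1$, $\eps$ is small and $(\tau,m)$ is in equilibrium in $\omega_\eps$, then
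\[
\Big|\int_{\omega_\eps}(\tau,m)\cdot E_hu\Big|\le C\big(\mu\|\tau\|_{L_2(\omega_\eps)}+\|m\|_{L_2(\omega_\eps)}\big)\|E_hu\|_{M_\eps}\quad\text{for all }u\in X.
\]
\end{corollary}
\begin{proof}
Lemma~\ref{lem:korn} with $\eps^2$ in place of $h$ gives $\|E_{\eps^2}\tilde u\|_{\omega_\eps}\le C\|E_{\eps^2}u\|_{M_\eps}\le C\mu\|E_hu\|_{M_\eps}$. It remains to note that $h\rho=\eps^2\rho/\mu$.
\end{proof}

The next lemma is an exact form of the static--geometric analogy of shell theory \cite{Go}. We derive it from the first variation of the total mean curvature; compare \cite{AR}.

\begin{lemma}\label{lem:self}
Let $u'$ be a smooth displacement, $\gamma'=\gamma(u')$, $\rho'=\rho(u')$, and
\[
S(u')=\big(h\Cof\rho'-h(\tr\gamma')\Cof b+h(\Cof b:\gamma')g,\ -\Cof\gamma'\big).
\]
Then $\int_MS(u')\cdot E_hu=0$ for all $u\in X$.
\end{lemma}
\begin{proof}
We may assume that $u$ is smooth. Regard $\mathcal H=\int_M\tr b$ as a function of the immersion. Integration by parts in \eqref{eq:rho} gives $\int_M\tr\rho(u)=\int_Mb:\gamma(u)$. Hence
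\[
d\mathcal H[u]=\int_M\tr\rho(u)-2b:\gamma(u)+\tr b\,\tr\gamma(u)=\int_M\Cof b:\gamma(u).
\]
In coordinates the last integrand is $(b_{11}\gamma_{22}+b_{22}\gamma_{11}-2b_{12}\gamma_{12})(\det g)^{-1/2}dx$, where $\gamma(u)=\sym(\partial_\alpha\Phi\cdot\partial_\beta u)$. Differentiation in the direction $u'$ yields
\[
d^2\mathcal H[u,u']=\int_M\big(\Cof\rho'-(\tr\gamma')\Cof b\big):\gamma(u)+\int_M\Cof b:\sym(\partial_\alpha u'\cdot\partial_\beta u).
\]
The left side and the last integral are symmetric in $u$ and $u'$. So the first integral is symmetric too, and this is the assertion.
\end{proof}

\section{Derivation of the topological derivative}\label{sec:main}

Our first result concerns holes up to the critical size $h^{1/2}$. For a symmetric matrix $B$ let
\[
P(B)=\sup\Big\{\Big(\int_\omega\sigma:\nabla v\Big)^2:\ z=(v,w)\in C_c^\infty(\VR^2)^3,\ \|E^Bz\|_{\VR^2\setminus\omega}\le1\Big\}.
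\]

\begin{theorem}\label{thm:crit}
If $\mu\to\mu_0\in[0,\infty)$, then
\[
\frac{\Delta\Cj}{|\omega_\eps|}\longrightarrow\Csf^{-1}\sigma:\sigma+\frac{P(\mu_0b_0)}{|\omega|}<\infty .
\]
If $b_0\ne0$ and $\sigma\ne0$, the limit is a strictly increasing, unbounded function of $\mu_0$.
\end{theorem}

For $\mu_0=0$ one may take $w=0$, and the limit is the topological derivative of plane stress. At a curved and stressed point this flat value is thus correct only if $\eps^2/h\to0$. The main theorem describes larger holes. For a unit vector $t$ we denote by $d(t)$ the \emph{width of $\omega$ across $t$}, that is, the length of its projection onto $t^\perp$. We write $\capa$ for the logarithmic capacity.

\begin{theorem}\label{thm:main}
Let $b_0\neq0$ and suppose that
\begin{equation}\label{eq:range}
\eps^2/h\to\infty,\qquad\eps^3|\ln\eps|^{1/2}/h\to0 .
\end{equation}
If $K(q)=0$ but $K$ does not vanish identically near $q$, suppose also that $\eps^4|\ln\eps|^{1/2}/h^{3/2}\to0$. Write $K=K(q)$.
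\begin{enumerate}
\item Let $K<0$, and let $t_1,t_2$ be unit vectors in the two asymptotic directions. By \eqref{eq:sb}, $\sigma=\sigma_1t_1\otimes t_1+\sigma_2t_2\otimes t_2$. Then
\begin{equation}\label{eq:hyp}
\Delta\Cj=\frac{\eps^4}{h}\Big(\frac{\pi}{64}\,\lambda|K|^{1/2}\big(\sigma_1^2\,d(t_1)^4+\sigma_2^2\,d(t_2)^4\big)+o(1)\Big).
\end{equation}
\item Let $K=0$, so that $b_0=k\,\xi\otimes\xi$ for an orthonormal pair $t,\xi$. By \eqref{eq:sb}, $\sigma=\sigma_{\rm ax}\,t\otimes t+\sigma_{\rm sh}(t\otimes\xi+\xi\otimes t)$. Then
\begin{equation}\label{eq:shear}
\Delta\Cj=\frac{\eps^5}{h^{3/2}}\Big(\frac{\sqrt2}{360}\,(\lambda|k|)^{3/2}\sigma_{\rm sh}^2\,d(t)^5+o(1)\Big).
\end{equation}
If $\sigma_{\rm sh}=0$, then
\begin{equation}\label{eq:axial}
\Delta\Cj=\frac{\eps^3}{h^{1/2}}\Big(\frac{\sqrt2}{6}\,(\lambda|k|)^{1/2}\sigma_{\rm ax}^2\,d(t)^3+o(1)\Big).
\end{equation}
\item Let $K>0$, and orient $M$ so that the principal curvatures $k_1,k_2$ at $q$ are positive. Then
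\begin{equation}\label{eq:ell}
\Delta\Cj=\frac{\eps^6}{h^2}\Big(\frac\pi3\,\frac{\lambda^2K^{1/2}\,|\det\sigma|\,\capa(b_0^{1/2}\omega)^6}{2(1-\nu)K+\vartheta(k_1-k_2)^2}+o(1)\Big).
\end{equation}
The number $\vartheta\in[0,1]$ depends only on $\omega,\sigma,b_0,\nu$, through the extremal problem \eqref{eq:Rinf}. It plays no role if $k_1=k_2$, and it equals $1/2$ whenever $\omega$ is an ellipse.
\end{enumerate}
\end{theorem}

Finally, let $\omega_\eps$ be filled with a second isotropic material, whose elasticity tensor $\Csf_1$ is positive definite. Denote by $\Cj_h^\eps$ the compliance \eqref{eq:J} of $M$ with $\Csf$ replaced by $\Csf_1$ in $\omega_\eps$.

\begin{theorem}\label{thm:two}
If $b_0\ne0$ and $\mu\to\infty$, then, for every shape $\omega$,
\[
\frac{\Cj_h^\eps-\Cj_h(M)}{|\omega_\eps|}\longrightarrow(\Csf_1^{-1}-\Csf^{-1})\sigma:\sigma .
\]
\end{theorem}

\subsection{Variation of the compliance}

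Theorems~\ref{thm:crit} and \ref{thm:main} reduce to the study of
\[
\Cr_\eps=\sup\Big\{\int_{\omega_\eps}\sigma_0:\gamma(u):\ u\in X,\ \|E_hu\|_{M_\eps}\le1\Big\},
\]
which is finite by Lemma~\ref{lem:korn} and Corollary~\ref{cor:hole}. We call the integral the \emph{work} of $u$.

\begin{lemma}\label{lem:red}
We have $\Cj_h(M)=f(u_0)+O(h^2)$ and
\[
\Delta\Cj=\eps^2|\omega|\,\Csf^{-1}\sigma:\sigma+\Cr_\eps^2+o(\eps^2+\Cr_\eps^2).
\]
\end{lemma}
\begin{proof}
Replacing $u$ by $u_0+u$ in \eqref{eq:J} gives
\[
\Cj_h(\Omega)=f(u_0)+\int_{M\setminus\Omega}\Csf^{-1}\sigma_0:\sigma_0+\sup_u\Big\{2\int_{M\setminus\Omega}\sigma_0:\gamma(u)-\|E_hu+(0,h\rho(u_0))\|_\Omega^2\Big\}.
\]
The last norm differs from $\|E_hu\|_\Omega$ by at most $Ch$. The supremum is therefore $O(h^2)$ for $\Omega=M$ and $\Cr_\eps^2+O(h\Cr_\eps+h^2)$ for $\Omega=M_\eps$. Now use $h=o(\eps)$.
\end{proof}

\subsection{Holes up to the critical size}

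\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Let $B=\mu_0b_0$ and use the normal chart. Testing with $\Cl z$ for $z\in C_c^\infty$, we obtain $\liminf\Cr_\eps^2/\eps^2\ge P(B)$ from Lemma~\ref{lem:lift} and \eqref{eq:sb}.

Conversely, choose $u_\eps$ with $\|E_hu_\eps\|_{M_\eps}\le\eps$ and work $\eps\Cr_\eps+o(\eps^2)$, along a subsequence realising $\limsup\Cr_\eps/\eps$. A subsequence of the fields $\tilde z_\eps$ of Lemma~\ref{lem:korn} converges weakly on every disc to some $z=(v,w)$. This limit satisfies
\[
\|E^Bz\|_{\VR^2\setminus\omega}\le1,\qquad\limsup\Cr_\eps/\eps=\int_\omega\sigma:\nabla v<\infty .
\]
By \eqref{eq:sb}, it suffices to show that $(e,\kappa)=E^Bz$ lies in the closure of $E^B(C_c^\infty)$ in $L_2(\VR^2)$. We have $\operatorname{curl}\kappa=0$ and $\Div\Div\Cof e+\Cof B:\kappa=0$. Thus for almost every frequency $\eta\ne0$ there are a number $w_*$ and a vector $v_*$ with
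\[
\hat\kappa(\eta)=-w_*\,\eta\otimes\eta,\qquad\hat e(\eta)+w_*B=\sym(i\eta\otimes v_*).
\]
In other words, $(\hat e,\hat\kappa)$ takes values in the range of the symbol of $E^B$. If a pair in $L_2$ is orthogonal to $E^B(C_c^\infty)$, its Fourier transform is orthogonal to that range almost everywhere, so the pair is orthogonal to $(e,\kappa)$. This proves $\Cr_\eps^2/\eps^2\to P(B)$, and Lemma~\ref{lem:red} gives the limit.

For $\mu_0>0$, Hilbert space duality shows that $P(\mu_0b_0)$ is the minimum of $\|(\tau,\mu_0m)\|_{\VR^2\setminus\omega,*}^2$ over all $(\tau,m)\in L_2(\VR^2)$ with
\[
\Div\tau=0,\qquad\Div\Div m=b_0:\tau,\qquad(\tau,m)=(\sigma,0)\text{ in }\omega .
\]
Hence it is concave and nondecreasing in $\mu_0^2$. Taking $w=0$ shows that it is at least $P(0)$. Let $b_0\ne0$ and $\sigma\ne0$. If $P(\mu_0b_0)$ were bounded in $\mu_0$, we could choose $\mu=n$ and $\eps\le e^{-n}$, $n\in\mathbf N$, such that $\Delta\Cj/\eps^2$ stays bounded. This contradicts Theorem~\ref{thm:main}, whose proof does not use the present theorem. An unbounded, concave, nondecreasing function is strictly increasing.
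\end{proof}

\subsection{Positive curvature}\label{sec:ell}

Here the hole releases bending modes that involve no stretching. We first describe them. Identify $\VR^2$ with the complex plane, put $\zeta=b_0^{1/2}y$, and let $\mathcal O$ be the exterior of $b_0^{1/2}\overline\omega$. For a field $(v,w)$ write $v=b_0^{1/2}v'$ and $F=v_1'+iv_2'$. The equation
\begin{equation}\label{eq:inext}
\sym\nabla v=wb_0\quad\text{in }\VR^2\setminus\overline\omega
\end{equation}
says that $F$ is a holomorphic function of $\zeta\in\mathcal O$ and that $w=\Real F'$. With $G=F'''$ and principal axes as coordinates, we get $\tr\nabla^2w=(k_1-k_2)\Real G$ and $\det\nabla^2w=-K|G|^2$. Since $\lambda^2\Csf\kappa:\kappa=(\tr\kappa)^2-2(1-\nu)\det\kappa$,
\begin{equation}\label{eq:Q}
\|(0,\nabla^2w)\|_{\VR^2\setminus\omega}^2=\frac{Q(G)}{\lambda^2K^{1/2}},\qquad Q(G):=\int_{\mathcal O}2(1-\nu)K|G|^2+(k_1-k_2)^2(\Real G)^2 .
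\end{equation}
If this is finite, the Laurent series of $G$ begins with $-6a_G\zeta^{-4}$, where $a_G$ is the coefficient of $\zeta^{-1}$ in $F$. So $G$ belongs to the space $\mathcal G$ of square integrable holomorphic functions on $\mathcal O$ that are $O(\zeta^{-4})$ at infinity.

By \eqref{eq:sb}, the matrix $b_0^{1/2}\sigma b_0^{1/2}$ is trace free. Let $(p_1,p_2)$ be its first row and $p=p_1+ip_2$, so that $|p|^2=K|\det\sigma|$. Stokes' theorem on a large disc gives
\begin{equation}\label{eq:workell}
\int_\omega\sigma:\nabla v=2K^{-1/2}\Real\Big(\bar p\int_{b_0^{1/2}\omega}\partial_{\bar\zeta}F\Big)=2\pi K^{-1/2}\Real(\bar p\,a_G).
\end{equation}
This leads to the quantity
\begin{equation}\label{eq:Rinf}
P_\infty=4\pi^2\lambda^2K^{-1/2}\sup_{G\in\mathcal G\setminus\{0\}}\frac{(\Real\bar p\,a_G)^2}{Q(G)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
We show that $\Cr_\eps^2/(\eps\mu)^2\to P_\infty$ and then evaluate $P_\infty$. The claim follows by Lemma~\ref{lem:red}.

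\emph{Upper bound.} Choose $u_\eps$ with $\|E_hu_\eps\|_{M_\eps}\le\eps/\mu$ and work $\eps\Cr_\eps/\mu+o(\eps^2)$. Then
\[
\|E_{\eps^2}u_\eps\|_{M_\eps}\le\eps,\qquad\|\gamma(u_\eps)\|_{L_2(M_\eps)}=o(\eps).
\]
Apply Lemma~\ref{lem:korn} with $\eps^2$ in place of $h$, and pass to a weak limit $(v,w)$ as in the previous proof. The limit satisfies \eqref{eq:inext} and $\|(0,\nabla^2w)\|_{\VR^2\setminus\omega}\le1$, and $\limsup\Cr_\eps/(\eps\mu)=\int_\omega\sigma:\nabla v$. By \eqref{eq:Q} and \eqref{eq:workell}, this is at most $P_\infty^{1/2}$.

\emph{Lower bound.} Polynomials are dense in the space of square integrable holomorphic functions on a bounded Jordan domain (the Farrell--Markushevich theorem \cite[Ch.~I]{Ga}). After the inversion $\zeta\mapsto1/\zeta$, it follows that polynomials in $1/\zeta$ are dense in $\mathcal G$. Let $G\in\mathcal G$ be such a polynomial, and let $F$ be its third primitive vanishing at infinity. Cut $F$ off near $0$. This gives a smooth field $(v,w)$ for which $\sym\nabla v-wb_0$ has compact support in $\omega$ and
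\[
|\nabla^nv|\le C(1+|y|)^{-1-n},\qquad|\nabla^nw|\le C(1+|y|)^{-2-n}\qquad(n\le2).
\]
Take $u=\Cl(v,w/\mu)$ in the adapted chart, where $\iota=0$. On the disc $|y|\le C/\eps$, the errors in Lemma~\ref{lem:lift} have $L_2$ norm $O(\eps|\ln\eps|^{1/2})$. By \eqref{eq:range}, this is $o(1/\mu)$. Dominated convergence gives
\[
\frac\mu\eps\|E_hu\|_{M_\eps}\to\|(0,\nabla^2w)\|_{\VR^2\setminus\omega},\qquad\frac1{\eps^2}\int_{\omega_\eps}\sigma_0:\gamma(u)\to\int_\omega\sigma:\nabla v .
\]
Hence $\liminf\Cr_\eps^2/(\eps\mu)^2\ge P_\infty$.

\emph{Evaluation.} Let $\Psi(\eta)=c\eta+O(1)$ map $\{|\eta|>1\}$ conformally onto $\mathcal O$, with $c=\capa(b_0^{1/2}\omega)$. The function $\tilde G=(G\circ\Psi)\Psi'$ has the same $L_2$ norm as $G$, and its Laurent series begins with $-6a_Gc^{-3}\eta^{-4}$. The powers of $\eta$ are orthogonal and $\int_{|\eta|>1}|\eta|^{-8}=\pi/3$. Therefore
\begin{equation}\label{eq:berg}
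\min\Big\{\int_{\mathcal O}|G|^2:\ G\in\mathcal G,\ a_G=a\Big\}=12\pi|a|^2c^{-6}.
\end{equation}
Since $0\le(\Real G)^2\le|G|^2$, the number $P_\infty$ equals the coefficient in \eqref{eq:ell} for some $\vartheta\in[0,1]$.

If $\omega$ is an ellipse, then $\Psi'=c-c_1\eta^{-2}$ for some $c_1$. As $\tilde G^2/\Psi'=O(\eta^{-8})$ is holomorphic, integration over circles gives
\[
\int_{\mathcal O}G^2=\int_{|\eta|>1}(\tilde G^2/\Psi')\,\overline{\Psi'}=0 .
\]
Thus $\int(\Real G)^2=\frac12\int|G|^2$ for all $G\in\mathcal G$, and $\vartheta=1/2$.
\end{proof}

\subsection{Negative and zero curvature}

Now the energy is stored in long ribbons that leave the hole along the asymptotic lines. We use one construction twice: as a displacement for the lower bound and, through Lemma~\ref{lem:self}, as a stress for the upper bound. We work in the adapted chart.

Let $t$ be a unit asymptotic direction and $\xi=t^\perp$. We use the coordinates $x=t\cdot y$, $s=\xi\cdot y$. The projection of $\omega$ onto the $s$-axis is an open interval $I$ of length $d=d(t)$. Since $b_0t\cdot t=0$, we can write
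\[
b_0=\sym(\xi\otimes\xi'),\qquad\xi'=ct+k\xi,\qquad|c|=2|K|^{1/2}.
\]
For a function $U(x,s)$ define the fields
\[
Z_1[U]=(\mu U\xi',\ \partial_sU),\qquad Z_2[U]=\big(\mu k(\partial_sU\,\xi-\partial_xU\,t),\ \partial_s^2U\big),
\]
the second one only if $K=0$. A direct computation gives
\begin{equation}\label{eq:eZ}
e(Z_1[U])=\mu\,\partial_xU\,\sym(\xi'\otimes t),\qquad e(Z_2[U])=-\mu k\,\partial_x^2U\;t\otimes t .
\end{equation}
Set
\[
j=1,\ a=\lambda|c|\ \text{ if }K<0,\qquad j=2,\ a=\lambda|k|\ \text{ if }K=0,\qquad\ell=\mu^{1/j}.
\]
Then $e(Z_j[U])=\mu\,\partial_x^jU\,N$ for a constant matrix $N$, and $N_{tt}:=Nt\cdot t$ satisfies $\lambda|N_{tt}|=a$. The hypotheses of Theorem~\ref{thm:main} say that $\ell\to\infty$ and
\begin{equation}\label{eq:small}
(\eps\mu+\iota\eps\mu\ell)\,|\ln\eps|^{1/2}\to0 .
\end{equation}

\begin{definition}
Let $\Pi=\{(\theta,s):\theta>0\}$. A \emph{profile} is a function $\psi\in C_c^\infty(\overline\Pi)$ which for small $\theta$ equals $\psi_0(s)$ if $j=1$, and $\psi_0(s)+\theta\psi_1(s)$ if $j=2$. We call $\psi_0,\psi_1$ its traces. For $j=2$ we also admit \emph{step profiles}, obtained by adding a term $H(s/\varpi(\theta))$. Here $H'\in C_c^\infty(\VR)$, and $\varpi\ge1$ is smooth, with $\varpi=1$ near $0$ and $\varpi(\theta)=\theta$ for large $\theta$. The energy of a profile is
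\[
W(\psi)=\int_\Pi(\partial_s^{j+2}\psi)^2+a^2(\partial_\theta^j\psi)^2 .
\]
\end{definition}

The derivatives of order $n\ge1$ of a step profile are $O((1+\theta)^{-n})$ and vanish for $|s|>C(1+\theta)$. They belong to $L_2(\Pi)$ for $n\ge2$, so $W$ is finite.

\begin{lemma}\label{lem:ribbon}
Let $\psi$ be a profile or a step profile, and let $\delta>0$. For each of the two inequalities below there is $Y\in C_c^\infty(\Pi)^2$ with the following property. If
\[
z=Z_j[\psi(x/\ell,s)]+\big(Y(x/\ell,s),0\big)\quad\text{for }x>0,
\]
and $D$ is the part of the chart where $x>0$, then for small $\eps$
\begin{align}
\|E_h\Cl z\|_D^2&\le\eps^2\ell\,\big(\lambda^{-2}W(\psi)+\delta\big),\label{eq:ribE}\\
\|S(\Cl z)\|_{D,*}^2&\le\eps^2\ell\,\big(W(\psi)+\delta\big).\label{eq:ribS}
\end{align}
The same holds on $x<0$ for the reflected functions $\pm\psi(-x/\ell,s)$.
\end{lemma}
\begin{proof}
We regard all fields as functions of $(\theta,s)=(x/\ell,s)$. The area element is then $\eps^2\ell\sqrt{\det g}\,d\theta\,ds$. The field $\Cl z$ vanishes unless $|s|\le C(1+\theta)$ and $\theta\le C/\eps$. On that set
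\[
|v|+|\nabla v|\le\frac{C\mu}{1+\theta},\qquad|w|+|\nabla w|\le\frac C{(1+\theta)^2},\qquad|y|\le C\ell(1+\theta).
\]
Hence $r_1+r_2\le C(\eps\mu+\iota\eps\mu\ell)/(1+\theta)$, which tends to zero in $L_2(d\theta\,ds)$ on that set by \eqref{eq:small}. Since $\eps\ell\to0$, the coefficients $\chi$, $\beta$ and $g$ tend boundedly and pointwise to their values at $0$. Lemma~\ref{lem:lift} and \eqref{eq:eZ} now show that $E_h\Cl z$ converges in $L_2(\Pi)$ to
\[
\big(\partial_\theta^j\psi\,N+\sym(\partial_sY\otimes\xi),\ \partial_s^{j+2}\psi\ \xi\otimes\xi\big).
\]
Put $e_\mp=t\otimes t\mp\nu\,\xi\otimes\xi$. The matrix $N-N_{tt}e_\mp$ has the form $\sym(n\otimes\xi)$, and $\partial_sC_c^\infty(\Pi)$ is dense in $L_2(\Pi)$. We can therefore choose $Y$ so that the first component of the limit is arbitrarily close to $N_{tt}\,\partial_\theta^j\psi\,e_\mp$.

For \eqref{eq:ribE} take $e_-$, and use $\Csf e_-:e_-=1$ and $\Csf(\xi\otimes\xi):\xi\otimes\xi=\lambda^{-2}$. For \eqref{eq:ribS} take $e_+$. Here $S=(\Cof h\rho+O(h|\gamma|),-\Cof\gamma)$, with $\Cof(\xi\otimes\xi)=t\otimes t$, and we use $\Csf^{-1}(t\otimes t):t\otimes t=1$ and $\Csf^{-1}\Cof e_+:\Cof e_+=\lambda^2$.
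\end{proof}

\begin{lemma}\label{lem:half}
The infimum of $W$ over the profiles, or step profiles, with given traces is $a[\psi_0]_{3/2}^2$ if $j=1$. If $j=2$ it is
\begin{equation}\label{eq:half}
\sqrt{a/2}\int_\VR\eta^6\Big(|\hat\psi_0|^2+\big|\hat\psi_0+\sqrt{2a}\,\eta^{-2}\hat\psi_1\big|^2\Big)d\eta .
\end{equation}
\end{lemma}
\begin{proof}
Take the Fourier transform in $s$. For a step profile and $\eta\ne0$ this means $\hat\psi=\widehat{\partial_s\psi}/(i\eta)$. Then
\[
W(\psi)=\int_\VR\int_0^\infty\eta^{2j+4}|\hat\psi|^2+a^2|\partial_\theta^j\hat\psi|^2\,d\theta\,d\eta .
\]
Functions in $C_c^\infty(\Pi)$ may be added to $\psi$ without changing its traces. Their transforms are dense among the families of finite energy with values in $H_0^j(0,\infty)$, as one sees using products of a function of $\theta$ and a function of $\eta$ supported away from $0$. So we may minimise for each $\eta\ne0$ separately.

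For $j=1$ the minimiser is $\hat\psi_0e^{-|\eta|^3\theta/a}$, with energy $a|\eta|^3|\hat\psi_0|^2$. For $j=2$ put $m=\eta^2/\sqrt{2a}$. The minimiser is $e^{-m\theta}(c_1\cos m\theta+c_2\sin m\theta)$ with $c_1=\hat\psi_0$ and $c_2=\hat\psi_0+\hat\psi_1/m$. Integration by parts gives the energy $2a^2m^3(|c_1|^2+|c_2|^2)$.
\end{proof}

\begin{lemma}\label{lem:int}
Let $\Ct_r=\sup\{(\int\alpha)^2/[\alpha]_r^2:\ 0\ne\alpha\in C_c^\infty(I)\}$. Then
\[
\Ct_1=\frac{d^3}{12},\qquad\Ct_{3/2}=\frac{\pi d^4}{256},\qquad\Ct_2=\frac{d^5}{720}.
\]
For $(r,n)\in\{(1,4),(3/2,3),(2,3)\}$ and $\delta>0$ there is $\varphi\in C_c^\infty(\VR)$ with $\varphi^{(n)}=1$ near $\overline I$ and $[\varphi]_{n-r}^2\le\Ct_r+\delta$.
\end{lemma}
\begin{proof}
We may centre $I$ at $0$. By dilation and mollification, $C_c^\infty(I)$ is dense among the functions in $H^r(\VR)$ supported in $\overline I$. The function $\alpha_*=(d^2/4-s^2)_+^r/\Gamma(2r+1)$ belongs to this space and solves $(-\partial_s^2)^r\alpha_*=1$ in $I$; compare \cite{Ge}. For $r=1,2$ this is immediate. For $r=3/2$ scale to $d=2$. Then $\alpha_*''=(2s^2-1)/(2\sqrt{1-s^2})$ has Hilbert transform $-s$ in $I$, which gives the claim. Hence $\Ct_r=\int\alpha_*$, and the three values follow.

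Fix $\varphi_0\in C_c^\infty(\VR)$ with $\varphi_0^{(n)}=1$ near $\overline I$. Let $\mathfrak d$ be its distance, in the norm $[\,\cdot\,]_{n-r}$, from the space of test functions whose $n$-th derivative vanishes near $\overline I$. By the Hahn--Banach theorem there is a functional $\Lambda$ of norm at most $1$ that vanishes on this space and has $\Lambda(\varphi_0)=\mathfrak d$. It is a distribution supported in $\overline I$ that annihilates polynomials of degree less than $n$. So $\Lambda=(-1)^n\alpha^{(n)}$ for a distribution $\alpha$ supported in $\overline I$. The bound on $\Lambda$ means $[\alpha]_r\le1$, and $\alpha\in H^r$ because $\hat\alpha$ is continuous. Therefore $\mathfrak d=\int\alpha\le\Ct_r^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a) and (b)]
Define
\[
W_{\rm hyp}=a\,\sigma_1^2\,\Ct_{3/2}\quad(t=t_1),\qquad W_{\rm ax}=\sqrt{2a}\,\sigma_{\rm ax}^2\,\Ct_1,\qquad W_{\rm sh}=\sqrt2\,a^{3/2}\sigma_{\rm sh}^2\,\Ct_2 ,
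\]
and let $W_{\rm hyp}'$ be the analogue of $W_{\rm hyp}$ for $t_2$. By Lemmas~\ref{lem:red} and \ref{lem:int}, formulas \eqref{eq:hyp}, \eqref{eq:shear} and \eqref{eq:axial} are equivalent to
\begin{equation}\label{eq:goal}
\frac{\Cr_\eps^2}{\eps^2\ell}\to2W_{\rm hyp}+2W_{\rm hyp}',\qquad\frac{\Cr_\eps^2}{\eps^2\ell^3}\to2W_{\rm sh},\qquad\frac{\Cr_\eps^2}{\eps^2\ell}\to2W_{\rm ax},
\end{equation}
respectively.

\emph{Upper bounds.} Let $S=(S_1,S_2)=S(\Cl z)$ for a smooth field $z$. By Lemma~\ref{lem:self}, the work of any $u\in X$ equals
\[
-\int_{M_\eps}S\cdot E_hu+\int_{\omega_\eps}\big((\sigma_0,0)-S\big)\cdot E_hu ,
\]
and $(\sigma_0,0)-S$ is in equilibrium in $\omega_\eps$. Corollary~\ref{cor:hole} gives
\begin{equation}\label{eq:up}
\Cr_\eps\le\|S\|_{M,*}+C\big(\mu\|\sigma_0-S_1\|_{L_2(\omega_\eps)}+\|S_2\|_{L_2(\omega_\eps)}\big).
\end{equation}
Suppose that in a fixed neighbourhood of $\overline\omega$
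\begin{equation}\label{eq:match}
e(z)=0,\qquad\Cof\nabla^2w=\sigma,\qquad|v|+|\nabla v|\le C\mu,\qquad|w|+|\nabla w|\le C .
\end{equation}
Then Lemma~\ref{lem:lift} and the Lipschitz continuity of $\sigma_0$ give $S_1=\sigma_0+O(\eps)$ and $S_2=O(\eps\mu)$ in $\omega_\eps$. So the last term in \eqref{eq:up} is $O(\eps^2\mu)=o(\eps)$.

We take $\varphi$ from Lemma~\ref{lem:int} and choose almost minimising profiles with the following traces. We extend them to $x<0$ by the indicated reflection, which gives smooth functions on the plane.
\[
\begin{array}{l|c|c|c|c}
&(r,n)&\text{traces}&\text{reflection}&\inf W\\\hline
\text{hyperbolic}&(3/2,3)&\psi_0=\sigma_1\varphi&\text{even}&a\sigma_1^2[\varphi]_{3/2}^2\\
\text{axial}&(1,4)&\psi_0=\sigma_{\rm ax}\varphi,\ \psi_1=0&\text{even}&\sqrt{2a}\,\sigma_{\rm ax}^2[\varphi]_3^2\\
\text{shear}&(2,3)&\psi_0=0,\ \psi_1=-\sigma_{\rm sh}\varphi&\text{odd}&\sqrt2\,a^{3/2}\sigma_{\rm sh}^2[\varphi]_1^2
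\end{array}
\]
The last column comes from Lemma~\ref{lem:half}. The energies $W(\psi)$ thus exceed $W_{\rm hyp}$, $W_{\rm ax}$, $W_{\rm sh}$ by as little as we please. Let $z_{\rm hyp}$, $z_{\rm ax}$, $z_{\rm sh}$ be the corresponding fields satisfying \eqref{eq:ribS} on both half-planes.

On any fixed bounded set and for large $\ell$, the fields $z_{\rm hyp}$, $z_{\rm ax}$, $\ell z_{\rm sh}$ coincide with $Z_1[\sigma_1\varphi]$, $Z_2[\sigma_{\rm ax}\varphi]$, $Z_2[-\sigma_{\rm sh}x\varphi]$. They have $e=0$ there. Near $\overline\omega$, the matrix $\Cof\nabla^2w$ equals
\[
\sigma_1\,t\otimes t,\qquad\sigma_{\rm ax}\,t\otimes t,\qquad\sigma_{\rm sh}(t\otimes\xi+\xi\otimes t),
\]
respectively. If $K=0$, the field $z=z_{\rm ax}+\ell z_{\rm sh}$ satisfies \eqref{eq:match}; we omit $z_{\rm sh}$ if $\sigma_{\rm sh}=0$. If $K<0$, we take the sum of $z_{\rm hyp}$ and its analogue for $t_2$. These two fields are supported in transversal strips of bounded width, so the mixed term in $\|S\|_{M,*}^2$ is $O(\eps^2)$. Now \eqref{eq:up} and \eqref{eq:ribS} give the upper bounds in \eqref{eq:goal}.

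\emph{Lower bounds.} We use the opposite reflections. They produce a jump or a kink on the line $x=0$, which we absorb inside the hole. Let $0\ne\alpha\in C_c^\infty(I)$. Over each $s\in I$ the set $\omega$ contains a small rectangle, so a partition of unity in $s$ gives $A\in C_c^\infty(\omega)$ with
\[
\int A(x,s)\,dx=2\alpha(s),\qquad\int xA(x,s)\,dx=0 .
\]
Let $A_1$ and $A_2$ be the first and second primitives of $A$ in $x$, starting from $-\infty$. Outside a fixed bounded set,
\[
A_1-\alpha=\operatorname{sgn}(x)\,\alpha,\qquad A_2-x\alpha=|x|\,\alpha .
\]
In each case below we take an almost minimising profile, with the correctors for \eqref{eq:ribE}. We then modify the field in the strip around $x=0$ where the profile is given by its traces and the correctors vanish.

\emph{Hyperbolic case.} Take $\psi_0=\alpha$, so that $\inf W=a[\alpha]_{3/2}^2$, and reflect oddly. Replace $Z_1[\operatorname{sgn}(x)\alpha]$ by $Z_1[A_1-\alpha]$. From $0=b_0t_2\cdot t_2=(\xi\cdot t_2)(\xi'\cdot t_2)$ we get $\xi'\cdot t_2=0$, so \eqref{eq:eZ} gives
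\[
\int_\omega\sigma:e(z)=2\ell c\,\sigma_1\int\alpha .
\]

\emph{Axial case.} Take $\psi_1=\alpha$ and reflect evenly. Choose $\psi_0\in C_c^\infty(\VR)$ with $\hat\psi_0$ close to $-\sqrt{a/2}\,\eta^{-2}\hat\alpha$ in $L_2(\eta^6d\eta)$. Then \eqref{eq:half} is close to $a^{3/2}[\alpha]_1^2/\sqrt2$. Replace $Z_2[\psi_0+|x|\alpha/\ell]$ by $Z_2[\psi_0+(A_2-x\alpha)/\ell]$. Then
\[
\int_\omega\sigma:e(z)=-2\ell k\,\sigma_{\rm ax}\int\alpha .
\]

\emph{Shear case.} Take a step profile with $\psi_0'=\alpha$ and $\psi_1=\alpha'/\sqrt{2a}$, and reflect oddly. Then \eqref{eq:half} equals $\sqrt{a/2}\,[\alpha]_2^2$. Since $Z_2[\psi_0]=Z_1[\alpha]$, the field near $x=0$ is $\operatorname{sgn}(x)Z_1[\alpha]+Z_2[x\psi_1/\ell]$. Replace the first term by $Z_1[A_1-\alpha]$. Then
\[
\int_\omega\sigma:e(z)=2\ell^2k\,\sigma_{\rm sh}\int\alpha .
\]

In all three cases the new field $z$ is smooth, and it has been changed only on a fixed bounded set. There, $e(z)=O(\mu)$ is supported in $\operatorname{supp}A$, the matrix $\nabla^2w$ is bounded, and $r_1+r_2=O(\eps\mu)$. Hence
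\[
\|E_h\Cl z\|_{M_\eps}^2\le2\eps^2\ell\big(\lambda^{-2}W(\psi)+\delta\big)+O(\eps^2),\qquad\int_{\omega_\eps}\sigma_0:\gamma(\Cl z)=\eps^2\Big(\int_\omega\sigma:e(z)+O(\eps\mu)\Big).
\]
The square of the work divided by the energy is a lower bound for $\Cr_\eps^2$. Let $\eps\to0$, then $\delta\to0$, and optimise over the profile and over $\alpha$. With the normalisations of \eqref{eq:goal}, the three quotients tend to
\[
\frac{2a^2\sigma_1^2\,\Ct_{3/2}}{a}=2W_{\rm hyp},\qquad\frac{2a^2\sigma_{\rm ax}^2\Ct_1}{a^{3/2}/\sqrt2}=2W_{\rm ax},\qquad\frac{2a^2\sigma_{\rm sh}^2\Ct_2}{\sqrt{a/2}}=2W_{\rm sh}.
\]
If $K<0$, the fields for $t_1$ and $t_2$ have mixed energy $O(\eps^2)$ on $M_\eps$. The quotient of their best linear combination is therefore asymptotically the sum of the two quotients. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Inclusions of a second material}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
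Let $\Csf_\eps$ equal $\Csf_1$ in $\omega_\eps$ and $\Csf$ elsewhere. Completing the square gives
\[
\Cj_h^\eps=f(u_0)+\int_{\omega_\eps}(\Csf_1^{-1}-\Csf^{-1})\sigma_0:\sigma_0-\inf_{u\in X}\|E_hu-(\Csf_\eps^{-1}\sigma_0,0)\|_M^2,
\]
where the norm is formed with $\Csf_\eps$. In view of Lemma~\ref{lem:red}, it suffices to show that the infimum is $o(\eps^2)$.

Suppose that a symmetric field $\tau\in L_2(\VR^2)$ satisfies $\Div\tau=0$ and $\tau:b_0=0$. Then $\hat\tau(\eta)$ is a multiple of $\eta^\perp\otimes\eta^\perp$, and $b_0\eta^\perp\cdot\eta^\perp\ne0$ for almost every $\eta$. So $\tau=0$. Consequently, for $\delta>0$ there is $(v,w)\in C_c^\infty$ such that $\sym\nabla v-wb_0$ is within $\delta$ of $\mathbf 1_\omega(\Csf_1^{-1}-\Csf^{-1})\sigma$ in $L_2(\VR^2)$. Test with $u=u_0+\Cl(v,w/\mu)$. Since $\mu\to\infty$ and $h=o(\eps)$, Lemma~\ref{lem:lift} bounds the infimum by $\eps^2(C\delta^2+o(1))$.
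\end{proof}

\section{Examples and optimal hole shapes}\label{sec:ex}

\subsection{Circular holes}

For the unit disc $\omega$, the flat formula is $\Delta\Cj\sim\pi\eps^2(4\,\sigma:\sigma-(\tr\sigma)^2)$; see \cite{GGM,NS}. The table compares it with Theorem~\ref{thm:main} for a unit stress. All nonzero principal curvatures have modulus $k$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{l|c|c}
\text{surface and stress}&h\ll\eps\ll h^{1/2}&\text{range \eqref{eq:range}}\\\hline
\text{sphere, shear}&8\pi\eps^2&\frac\pi6(1+\nu)k^2\,\eps^6/h^2\\
\text{cylinder, torsion}&8\pi\eps^2&\frac{4\sqrt2}{45}(\lambda k)^{3/2}\eps^5/h^{3/2}\\
\text{cylinder, axial tension}&3\pi\eps^2&\frac{4\sqrt2}{3}(\lambda k)^{1/2}\eps^3/h^{1/2}\\
\text{saddle, tension along }t_1&3\pi\eps^2&\frac\pi4\lambda k\,\eps^4/h
\end{array}
\]
On a surface with regions of both signs of $K$, the flat formula ranks candidate points by their stress alone. In the range \eqref{eq:range}, a hole at a stressed elliptic point is more expensive than the same hole at a stressed hyperbolic point by a factor of order $\eps^2/h$.

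\subsection{The best hole of given area}

\begin{corollary}
Fix the area $|\omega|$.
\begin{enumerate}
\item Let $K<0$ and $\det\sigma\ne0$. The coefficient in \eqref{eq:hyp} is at least $\frac{\pi}{32}\lambda|K|^{1/2}|\det\sigma|\,|\omega|^2$. Equality holds exactly for the parallelograms with sides along $t_1$ and $t_2$ and $|\sigma_1|d(t_1)^2=|\sigma_2|d(t_2)^2$.
\item Let $K>0$. Consider the maximum of the coefficient in \eqref{eq:ell} over all $\sigma$ with $\sigma:b_0=0$ and $|\det\sigma|=1$. It is smallest exactly for the translates of the Dupin ellipse $\{b_0y\cdot y<\mathrm{const}\}$.
\end{enumerate}
\end{corollary}
\begin{proof}
(a) Let $\phi\in(0,\pi)$ be the angle between $t_1$ and $t_2$, and let $d_i=d(t_i)$. The hole lies in a parallelogram of area $d_1d_2/\sin\phi$, and $\det\sigma=\sigma_1\sigma_2\sin^2\phi$. Therefore
\[
\sigma_1^2d_1^4+\sigma_2^2d_2^4\ge2|\sigma_1\sigma_2|d_1^2d_2^2\ge2|\det\sigma|\,|\omega|^2,
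\]
with equality as stated.

(b) Take a minimiser $G$ in \eqref{eq:berg} and multiply it by a phase so that $\Real\int_{\mathcal O}G^2\le0$. Choose $\sigma$ so that $p$ is a positive multiple of $a_G$. By \eqref{eq:Rinf}, the maximum is at least the coefficient in \eqref{eq:ell} with $\vartheta=1/2$. For ellipses it equals that value. By the area theorem, $\pi\capa(b_0^{1/2}\omega)^2\ge K^{1/2}|\omega|$, with equality exactly when $b_0^{1/2}\omega$ is a disc.
\end{proof}

\section*{Conclusion}

For a thin shell in a membrane state, the tangent plane determines the topological derivative only for holes much smaller than $h^{1/2}$. Beyond that size the cost of a hole is no longer proportional to its area, and the Gaussian curvature fixes both its order and the relevant measure of its size.

Several cases are not covered. At $\eps\sim h^{1/3}$ the hyperbolic ribbons, whose length is $\eps^3/h$, become as long as the shell, and we expect the global geometry to enter. We have not treated holes larger than $h^{1/2}$ at planar points, loads acting at the hole, or shells dominated by bending. All results concern the linear Koiter model, and their derivation from three-dimensional elasticity remains open.

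\end{document}
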